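\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{Selling Bundles from Small Inventories\\
in Stationary Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary buys single items from Poisson streams of sellers, stores at
most \(C\) units of each item, and resells them to Poisson streams of buyers.
We ask how much of the unlimited-storage gains from trade it can keep when a
buyer may need as many as \(d\) items at once. In one-shot markets, and in
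markets where a rented bundle returns intact, the best guarantee against the
linear relaxation has order \(1/d\) at unit capacity. We show that
independent restocking improves this order. For \(C=1\), the optimal
competitive ratio is
\[
\Bigl(\frac{6}{\pi^2}+o(1)\Bigr)\frac{\ln d}{d}
\qquad(d\to\infty).
\]
For single-minded buyers, there exist static item prices, the same for buying
and selling, that attain this ratio with a fixed randomized tie-breaking
rule. No online policy has a better leading constant. For every \(C\ge1\) and
\(d\ge2\), when the intermediary chooses allocations directly, the optimal
ratio is \(\Theta((\ln d/d)^{1/C})\), with absolute constants. Our main tool
bounds the probability that a whole bundle is in stock from below by an
exponential in its expected number of missing items.
\end{abstract}

\section{Introduction}

An intermediary with little storage is often out of stock. This does limited
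harm if buyers can use whichever items happen to be present.
Cohen~\cite{Cohen26} studies a stationary market in which an intermediary
buys from arriving sellers and sells to arriving buyers whose valuations are
maxima of additive functions (XOS). He shows that one fixed price per item
earns half of the gains from trade possible with unlimited storage, even with
a single slot per item. His analysis needs only the availability of each item
separately. We consider buyers who need several items \emph{together}, so
that the joint distribution of the inventories matters. How much storage
makes up for bundles of size \(d\), and what can fixed prices achieve with
one slot per item?

\paragraph*{A motivating application.}
A repair cooperative collects salvaged parts from unrelated owners. Each
customer comes with a list of parts and gains nothing unless the whole list
is filled. A sale empties several shelves at one moment, and the shelves then
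refill at unrelated times.

\paragraph*{The usual barrier.}
A natural guess for one slot per item is a ratio of order \(1/d\). Take as
items the points of a projective plane and as bundles its lines, each of size
\(d\). A fractional allocation can use about \(d\) lines, but any two lines
meet, so a one-shot seller can sell only one. The obstruction persists if
bundles are rented and returned intact, because only one line can be out at a
time.

With independent sellers, a sold line blocks another line only until their
common point is restocked. Many past sales can therefore be partly restocked
at once. If a typical bundle misses \(\kappa\) items on average, one may hope
that it is complete with probability about \(e^{-\kappa}\). Then \(\kappa\)
could be as large as order \(\ln d\), gaining a logarithmic factor. The
difficulty is that inventories are dependent. A sale occurs only when an
entire bundle is present, and different items may be restocked at very
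different rates.

\paragraph*{Sellers who have not yet mattered.}
Consider the sellers of an item who arrived after the last buyer requested
it. They have influenced no sale. After conditioning on everything else, they
still form independent Poisson streams, and the inventories become exactly
independent. An item left empty \(u\) time units ago, with sellers of rate
one, is back with probability \(1-e^{-u}\). Averaging the logarithm of this
probability produces
\[
\int_0^\infty-\ln(1-e^{-u})\,du=\frac{\pi^2}{6}.
\]
The projective plane shows that this constant is the right one.

\subsection{Our contributions}

Let \(\rho(d,C)\) be the best fraction of the unlimited-storage benchmark
that an online policy can guarantee when each item has capacity \(C\) and
each buyer needs at most \(d\) items. A \emph{single-minded} buyer values one
specified bundle. A \emph{common} item price is both paid to sellers and
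charged to buyers.

\begin{theorem}[Informal unit-capacity result]
As \(d\to\infty\),
\[
\frac6{\pi^2}\cdot\frac{\ln d-O(\ln\ln d)}{d}
\le\rho(d,1)\le
\frac6{\pi^2}\cdot\frac{\ln d+O(1)}{d}.
\]
For single-minded buyers, the lower bound is attained by static common item
prices with a fixed randomized tie-breaking rule. For general buyers, it is
attained by a direct allocation policy computable in polynomial time from an
optimal solution of the flow relaxation.
\end{theorem}

The prices combine versions of the two principles in~\cite{Cohen26}. A rate
condition keeps each item's demand well below its supply. A contribution
condition makes its seller surplus large relative to the gains of the bundles
that use it. We choose prices at which both conditions hold and, for each
item, at least one is tight. The argument uses a fixed point and proves
existence only.

\begin{theorem}[Informal result for all capacities]
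For all \(d\ge2\) and \(C\ge1\), with direct allocation,
\[
\frac{\ln d}{28\,C^2d}\le\rho(d,C)^C\le\frac{60\,C^3\ln d}{d}.
\]
\end{theorem}

Thus \(\rho(d,C)=\Theta((\ln d/d)^{1/C})\) with absolute constants, and the
ratio of the two sides tends to one as \(C\to\infty\), uniformly in \(d\). In
particular, \(c\ln d\) slots per item secure a fraction tending to
\(e^{-1/c}\).

\subsection{Related work}

\paragraph*{Stationary markets.}
The model, the flow relaxation, sampling from an optimal flow, and rate and
contribution balance come from Cohen~\cite{Cohen26}. He also chooses prices
and tie-breaking jointly by a fixed point. Kessel et al.~\cite{KSSW22} and
Patel and Wajc~\cite{PW24} study stationary prophet inequalities with
perishing supply. The valuation classes in these three papers exclude buyers
who need a complete bundle.

\paragraph*{Bundles of bounded size.}
Ma et al.~\cite{MRST20} obtain \(1/(d+1)\) for network revenue management.
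For one-shot auctions, Correa et al.~\cite{CCFPW24} obtain \(1/(d+1)\) with
item prices, building on Feldman, Gravin, and Lucier~\cite{FGL15}. Their
fixed point ties an item's price to the utility of the bundles containing it,
and our contribution condition adapts that idea. With \(C\) copies per item,
Fotakis, Platanos, and Tolias~\cite{FPT25} obtain \(\Omega(d^{-1/C})\) by
static bundle prices. For reusable products with Poisson requests, Aminian,
Niazadeh, and Nuti~\cite{ANN26} obtain \(1/(d+1)\) at unit capacity and
\(1-O(\sqrt{\log d/C})\) at capacity \(C\). At unit capacity, the
projective-plane integrality gap~\cite{Furedi81} limits all these models to
\(O(1/d)\) of their relaxations. Our improvement relies on items being
restocked separately.

\paragraph*{Joint availability.}
Our inventory process is an assemble-to-order system in which incomplete
orders are lost. Song, Xu, and Liu~\cite{SXL99} compute fill rates for such
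systems, and Dayanik, Song, and Xu~\cite{DSX03} compare bounds when orders may
be partly filled. Whitt~\cite{Whitt85} proves a product bound for loss
networks in terms of offered loads. We need a bound in terms of actual
stockout probabilities, since almost all of our requests fail.

\paragraph*{Logarithmic gains in sparse graphs.}
The order \(\ln d/d\) is familiar from independent sets in triangle-free
graphs~\cite{Shearer83}. Our conditioning resembles the local resampling of
Davies et al.~\cite{DJPR18}. The inverse-probability weights in
Sections~\ref{sec:plane} and~\ref{sec:capacity} were suggested by the
martingale reweighting of Martinsson and Steiner~\cite{MS25}. We make no
sparsity assumption on the bundles.

\subsection{Organization}

Section~\ref{sec:availability} gives the model and the availability
inequality. Section~\ref{sec:unit} treats one slot per item, and
Section~\ref{sec:capacity} treats all capacities.
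Section~\ref{sec:discussion} compares the results and lists open directions.
The fixed-point argument is in Appendix~\ref{app:prices}.

\section{Availability of a whole bundle}
\label{sec:availability}

\subsection{Model and flow benchmark}

There is a finite item set \(M\). The inventory \(N_j(t)\in\{0,\ldots,C\}\)
of item \(j\) starts at zero, and stored units do not perish. Each item \(j\)
has a nonempty finite set of seller types. Type \((j,r)\) offers one unit at
cost \(a_{jr}\ge0\) and has arrival rate \(\lambda_{jr}>0\). There are
finitely many buyer types. Type \(k\) has arrival rate \(\gamma_k>0\) and a
valuation \(v_k:2^M\to\mathbb R_+\) with \(v_k(\varnothing)=0\) and
\[
v_k(S)=\max\{v_k(S'):S'\subseteq S,\ |S'|\le d\},
\]
where \(d\ge2\). The type is single-minded if
\(v_k(S)=b_k\one\{S\supseteq S_k\}\) for a bundle with \(1\le|S_k|\le d\).
All arrival streams are independent Poisson processes.

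An online policy knows these data and observes each arriving type. It
immediately decides whether to buy, or which bundle to allocate from stock.
Its gain \(G\) is the liminf, as \(T\to\infty\), of expected buyer value minus
seller cost on \([0,T]\), divided by \(T\). The flow benchmark is
\[
\LP=\max\Bigl\{\sum_{k,S}y_{kS}v_k(S)-\sum_{j,r}z_{jr}a_{jr}\Bigr\}
\]
over nonnegative \(y,z\) satisfying
\[
\sum_Sy_{kS}\le\gamma_k,\qquad z_{jr}\le\lambda_{jr},\qquad
\sum_k\sum_{S\ni j}y_{kS}=\sum_rz_{jr}.
\]
We define \(\rho(d,C)\) as the infimum, over markets with \(\LP>0\), of the
supremum of \(G/\LP\) over online policies.

No policy gains more than \(\LP\), even with clairvoyance and unlimited
storage. The proof in~\cite[Appendix~A.2]{Cohen26} applies to arbitrary
valuations. Letting \(C\to\infty\) in Theorem~\ref{thm:capacity} shows that
\(\LP\) equals the unlimited-storage optimum here as well.

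We repeatedly use the Poisson compensation formula. If a stream has rate
\(\lambda\) and \(X(t)\ge0\) is predictable, the expected sum of \(X\) over
its arrivals in \([0,T]\) is \(\lambda\int_0^T\E X(t)\,dt\). For a vector
\(p\), write \(p(S)=\sum_{j\in S}p_j\). Throughout,
\[
\varphi(u):=-\ln(1-e^{-u})=\sum_{n\ge1}\frac{e^{-nu}}n,
\qquad
\zeta:=\int_0^\infty\varphi(u)\,du=\frac{\pi^2}6.
\]
The function \(\varphi\) is positive, decreasing, and convex on
\((0,\infty)\).

\subsection{Offers, requests, and local rules}
\label{sec:requests}

All our policies first thin the arrivals, using independent coins whose
probabilities depend only on the type. Retained sellers of item \(j\) are
\emph{offers}. They have total rate \(s_j\) and mean cost \(c_j\), and an
offer is bought whenever there is room. Each retained buyer becomes a
\emph{request} of some class \(i\). Class \(i\) has rate \(y_i\), a bundle
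\(S_i\) with \(1\le|S_i|\le d\), and value \(b_i\). A request receives either
\(S_i\) or nothing. Define
\[
D_j:=\sum_{i:j\in S_i}y_i,\qquad w_i:=b_i-c(S_i).
\]
We will always have \(D_j\le s_j\). Items with \(s_j=0\) are then never bought
or requested, and we omit them.

Whether an offer is bought does not depend on its cost, and an item's
purchases and sales differ by at most \(C\). Expected gain on \([0,T]\) is
therefore
\begin{equation}
\sum_iw_i\,\E[\text{number of class-\(i\) requests served by time }T]+O(1).
\label{eq:gain}
\end{equation}
In finite-horizon estimates, \(O(1)\) may depend on the market and the policy,
but not on \(T\).

\paragraph*{Classes from an optimal flow.}
Some optimal flow uses only nonempty bundles of size at most \(d\), since
shrinking a bundle to a best such subset and reducing purchases loses
nothing. Give it one class for each positive variable \(y_{kS}\), and denote
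the class rates by \(y_i^*\). Retain sellers at the rates \(z_{jr}\). Then
\begin{equation}
\sum_{i:j\in S_i}y_i^*=s_j,\qquad
\LP=\sum_iy_i^*w_i,\qquad w_i\ge0.
\label{eq:flow}
\end{equation}
For the last inequality, delete class \(i\) and scale the purchases of each
\(j\in S_i\) by \(1-y_i^*/s_j\). This preserves feasibility and changes the
objective by \(-y_i^*w_i\). Thinning can realize any request rates
\(0\le y_i\le y_i^*\).

\paragraph*{Local rules.}
Give each request an independent uniform random number. A service rule is
\emph{local} if each decision depends only on the following data about the
current and earlier requests: their times, classes, and random numbers, and
the inventory levels that each found \emph{within its own bundle}. One example
is the \emph{greedy} rule, which serves every request whose bundle is in
stock.

\subsection{The availability inequality}

Fix a local rule and a time \(t>0\). Let \(\tau_j\) be the time of the last
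request before \(t\) whose bundle contains \(j\), or zero if there is none.
Let \(n_j\) be the inventory of \(j\) just after \(\tau_j\). Set
\[
H_j(t):=\one\{n_j=0\}\,\varphi\bigl(s_j(t-\tau_j)\bigr),
\qquad H_S(t):=\sum_{j\in S}H_j(t).
\]
Let \(\F_t\) be generated by the requests before \(t\), their random numbers,
and, for each \(j\), the offers of \(j\) up to time \(\tau_j\).

\begin{lemma}[Conditional independence]
\label{lem:independence}
Each \(H_j(t)\) is \(\F_t\)-measurable. Given \(\F_t\), the inventories
\(N_j(t^-)\) are independent, and every set \(S\) satisfies
\[
\Pr[S\text{ is in stock at }t^-\mid\F_t]=e^{-H_S(t)}.
\]
\end{lemma}

\begin{proof}
Consider the requests before \(t\) in order. A request containing \(j\)
arrives no later than \(\tau_j\). The level of \(j\) that it finds is
determined by earlier offers of \(j\) and earlier decisions. By locality and
induction, all these levels and decisions are \(\F_t\)-measurable. Hence so
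are \(n_j\) and \(H_j(t)\).

The times \(\tau_j\) depend only on the request streams, which are independent
of the offer streams. Given \(\F_t\), the numbers \(Z_j\) of offers of \(j\)
in \((\tau_j,t)\) are thus independent Poisson variables with means
\(s_j(t-\tau_j)\). No unit of \(j\) is sold in this interval, so
\(N_j(t^-)=\min\{C,n_j+Z_j\}\). This is positive with conditional probability
\(e^{-H_j(t)}\).
\end{proof}

\begin{lemma}[Average exponent]
\label{lem:exponent}
Under any local rule, every item \(j\) and horizon \(T\) satisfy
\[
\int_0^T\E H_j(t)\,dt
\le\zeta\Bigl(1+\frac{D_j}{s_j}\Bigr)\int_0^T\Pr[N_j(t)=0]\,dt
+\frac{\zeta}{s_j}.
\]
\end{lemma}

\begin{proof}
Split \([0,T]\) at the requests containing \(j\). Each piece contributes at
most \(\int_0^\infty\varphi(s_ju)\,du=\zeta/s_j\) to \(\int H_j\). Apart from
the first piece, it contributes zero unless its opening request leaves \(j\)
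empty.

Such a request either finds \(j\) empty or takes its last unit. Put
\(I=\int_0^T\Pr[N_j(t)=0]\,dt\). The expected number of the first kind is
\(D_jI\). Since inventory starts empty, each request of the second kind is
preceded by a distinct offer that found \(j\) empty. The expected number of
those offers is \(s_jI\).
\end{proof}

Under the greedy rule, inventory is a finite Markov chain in which the full
state is reachable from every state. It therefore converges from empty to a
unique stationary distribution.

\begin{corollary}[Availability inequality]
\label{cor:availability}
Suppose \(D_j\le\eta s_j\) for every item. In the steady state of the greedy
rule, every set \(S\) satisfies
\[
\Pr[S\text{ is in stock}]
\ge\exp\Bigl(-\zeta(1+\eta)\sum_{j\in S}\Pr[N_j=0]\Bigr).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:independence} and Jensen's inequality give
\[
\frac1T\int_0^T\Pr[S\text{ is in stock at }t]\,dt
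\ge\exp\Bigl(-\frac1T\int_0^T\E H_S(t)\,dt\Bigr).
\]
Apply Lemma~\ref{lem:exponent} and let \(T\to\infty\).
\end{proof}

\section{Balanced prices for one storage slot}
\label{sec:unit}

In this section \(C=1\), and
\[
h:=\lceil\ln d\rceil,\qquad
\beta:=\frac{h^2}d,\qquad
\alpha_d:=\frac6{\pi^2}\cdot\frac{\ln d-3\ln h-2}{d}.
\]
The guarantee \(\alpha_d\) is useful only for large \(d\).
Theorem~\ref{thm:capacity} covers every \(d\ge2\) with a smaller constant.

\subsection{The rate and contribution conditions}

Given offer and request rates, define
\[
V:=\sum_iy_iw_i,\qquad W_j:=\sum_{i:j\in S_i}y_iw_i.
\]
When \(w_i\ge0\) for all classes of positive rate, \(\sum_jW_j\le dV\).

The next lemma credits a margin \(\mu_j\) to each sale of item \(j\). If
shelves are often empty, many offers are bought and the margins account for
enough gain. If they are seldom empty, the availability inequality does.

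\begin{lemma}[Balance certificate]
\label{lem:certificate}
Suppose there are numbers \(\mu_j\ge0\) such that
\begin{enumerate}
\item[(a)] \(D_j\le s_j/h\) for every item;
\item[(b)] \(s_j\mu_j\ge\beta W_j\) for every item;
\item[(c)] \(w_i\ge\mu(S_i)\) whenever \(y_i>0\);
\item[(d)] \(\LP\le(h+h^2)V\).
\end{enumerate}
Then the greedy rule has \(G\ge\alpha_d\LP\).
\end{lemma}

\begin{proof}
In steady state, let \(P_i\) be the probability that \(S_i\) is in stock, and
let \(f_j=\Pr[N_j=0]\). By~\eqref{eq:gain}, \(G=\sum_iy_iw_iP_i\ge0\). We may
therefore assume \(\alpha_d>0\) and \(\LP>0\), so that \(V>0\). Let
\[
\kappa:=\sum_i\frac{y_iw_i}V\,f(S_i)=\frac1V\sum_jW_jf_j
\]
be the weighted average number of missing items in a bundle.

At unit capacity, item \(j\) is bought at rate \(s_jf_j\). This equals its
sale rate \(\sum_{i:j\in S_i}y_iP_i\). Conditions (c) and (b) give
\begin{equation}
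G\ge\sum_iy_iP_i\,\mu(S_i)=\sum_js_jf_j\mu_j\ge\beta\kappa V.
\label{eq:many}
\end{equation}
Condition (a), Corollary~\ref{cor:availability}, and Jensen's inequality give
\begin{equation}
G\ge V\exp\bigl(-\zeta(1+1/h)\kappa\bigr).
\label{eq:few}
\end{equation}
Put \(\kappa_0=(\ln d-3\ln h)/(\zeta(1+1/h))\), so \(0<\kappa_0\le h\). If
\(\kappa\ge\kappa_0\), then~\eqref{eq:many} gives \(G\ge\beta\kappa_0V\).
Otherwise~\eqref{eq:few} gives \(G\ge Vh^3/d\ge\beta\kappa_0V\). By (d),
\[
\frac G{\LP}\ge\frac{\beta\kappa_0}{h+h^2}
=\frac{\ln d-3\ln h}{\zeta d\,(1+1/h)^2}\ge\alpha_d.
\]
The last step uses \((1+1/h)^{-2}\ge1-2/h\) and \(0<\ln d-3\ln h\le h\).
\end{proof}

\subsection{Common prices and direct allocation}

Under common prices \(p\), a seller of \(j\) who finds room trades if her cost
is below \(p_j\) and refuses if it is above. A buyer takes an available bundle
maximizing \(v_k(S)-p(S)\). Tie-breaking decides the remaining cases.

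\begin{theorem}[Static common prices]
\label{thm:prices}
Suppose \(C=1\) and all buyers are single-minded, with bundles of size at most
\(d\). There exist nonnegative static common item prices and a fixed
randomized tie-breaking rule with \(G\ge\alpha_d\LP\). The probability that an
indifferent agent makes a feasible trade depends only on her type.
\end{theorem}

Appendix~\ref{app:prices} proves this theorem, with \(\mu_j\) equal to the
average surplus of a willing seller of \(j\). With direct allocation, thinning
enforces condition (a), and a convex program supplies the other conditions.

\begin{theorem}[General valuations]
\label{thm:direct}
For \(C=1\), every market has an online allocation policy with
\(G\ge\alpha_d\LP\). Given rational data, an optimal rational flow on bundles
of size at most \(d\), and the values of those bundles, the policy is
computable in polynomial time.
\end{theorem}

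\begin{proof}
Use the offers and classes in~\eqref{eq:flow}, discarding classes with
\(w_i=0\). Choose request rates that maximize the concave quadratic function
\[
\sum_iy_iw_i^2-\sum_j\frac{\beta\,W_j(y)^2}{2s_j}
\qquad\text{subject to }0\le y_i\le y_i^*/h.
\]
Rational convex quadratic programs are solvable exactly in polynomial
time~\cite{KTK80}. Set \(\mu_j=\beta W_j/s_j\). Conditions (a) and (b) are
immediate.

The derivative of the objective in \(y_i\) is \(w_i(w_i-\mu(S_i))\).
Optimality gives (c), and it gives \(y_i=y_i^*/h\) whenever \(w_i>\mu(S_i)\).
Consequently,
\[
\LP\le\sum_{i:w_i>\mu(S_i)}y_i^*w_i+\sum_iy_i^*\mu(S_i)
\le hV+\sum_js_j\mu_j\le hV+\beta dV.
\]
This is (d), so Lemma~\ref{lem:certificate} applies.
\end{proof}

\subsection{Tightness on a projective plane}
\label{sec:plane}

A projective plane of prime order \(q\) has \(q^2+q+1\) points and as many
lines. Each line has \(q+1\) points, each point is on \(q+1\) lines, and any
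two lines meet. Make each point an item with free sellers of rate one. For
each line, introduce single-minded buyers with value one and rate
\(1/(q+1)\). Serving all buyers is a feasible flow, so
\[
\LP=\Gamma:=\frac{q^2+q+1}{q+1}\in[q,q+1].
\]

\begin{theorem}[Tight unit-capacity constant]
\label{thm:plane}
In this market with \(C=1\), every online policy with gain \(G>0\) satisfies
\begin{equation}
G\le\Gamma\prod_{\ell\ge1}\bigl(1-e^{-\ell/G}\bigr),
\label{eq:euler}
\end{equation}
and hence \(G\le(6/\pi^2)(\ln\Gamma+2)\). Consequently,
\(\rho(d,1)\le(6/\pi^2)(\ln d+O(1))/d\).
\end{theorem}

\begin{proof}
A \emph{sale} of a line is an allocation that gives one of its buyers the
entire line. Let \(t_1<t_2<\cdots\) be the sale times, and let \(n(T)\) count
them through time \(T\). Then \(G=\liminf\E n(T)/T\). Call a point
\emph{ready} if one of its sellers has arrived since the last sale of a line
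through it, or if there has been no such sale. At unit capacity, a line can
be sold only when all its points are ready. Define
\[
F(t):=\sum_{t_i<t}\varphi(t-t_i).
\]

We first show that every line \(S\) and time \(t>0\) satisfy
\begin{equation}
\E\bigl[\one\{\text{all points of \(S\) are ready at }t^-\}\,e^{F(t)}\bigr]
\le1.
\label{eq:weight}
\end{equation}
For \(j\in S\) and \(0\le u<t\), let
\[
X_j(u):=\exp\Bigl(\sum_{\substack{t_i\le u\\
\text{line \(i\) contains }j}}\varphi(t-t_i)\Bigr)\cdot
\begin{cases}
1&\text{if \(j\) is ready at }u,\\
1-e^{-(t-u)}&\text{otherwise,}
\end{cases}
\]
where line \(i\) is the line sold at \(t_i\). At a sale through \(j\), the
changes in the two factors cancel. While \(j\) is not ready, the second factor
decreases at rate \(e^{-(t-u)}\), and a seller arrival raises it by
\(e^{-(t-u)}\). If \(\Pi_j\) counts the sellers of \(j\), then
\[
dX_j(u)=X_j(u^-)\,
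\frac{\one\{j\text{ is not ready at }u^-\}}{e^{t-u}-1}
\,\bigl(d\Pi_j(u)-du\bigr).
\]
These finite-variation local martingales have no common jumps. Their product
over \(j\in S\) is thus a nonnegative local martingale starting at one, and
its expectation is at most one. Every sold line meets \(S\), so the limit of
the product as \(u\uparrow t\) is at least the random variable
in~\eqref{eq:weight}. Fatou's lemma proves~\eqref{eq:weight}. Applying the
compensation formula to each buyer stream now gives
\begin{equation}
\E\sum_{i\le n(T)}e^{F(t_i)}\le\Gamma T.
\label{eq:exp-sum}
\end{equation}

Next we bound the average of \(F(t_i)\) from below. Fix a lag \(\ell\ge1\).
The differences \(t_{i+\ell}-t_i\), for \(i\le n(T)-\ell\), sum to at most
\(\ell T\). The tangent to \(\varphi\) at \(x=\ell/G\) gives
\[
\sum_{i\le n(T)-\ell}\varphi(t_{i+\ell}-t_i)
\ge\bigl(n(T)-\ell\bigr)\bigl(\varphi(x)+x|\varphi'(x)|\bigr)
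-\ell T|\varphi'(x)|.
\]
Take a sequence \(T\to\infty\) along which \(\E n(T)/T\to G\). The expectation
of the right side, divided by \(T\), tends to \(G\varphi(\ell/G)\). Summing
over finitely many lags, and then letting their number grow, gives along this
sequence
\[
\liminf\frac{\E\sum_{i\le n(T)}F(t_i)}{\E n(T)}
\ge\sum_{\ell\ge1}\varphi(\ell/G).
\]
By Jensen's inequality, the left side of~\eqref{eq:exp-sum} is at least
\(\E n(T)\) times the exponential of the displayed ratio. Hence
\(G\exp(\sum_\ell\varphi(\ell/G))\le\Gamma\), which is~\eqref{eq:euler}.

Finally, \(\varphi(u)\le\ln(1+1/u)\le\ln(1/u)+u\), so
\[
\sum_{\ell\ge1}\varphi(\ell/G)
\ge G\int_{1/G}^\infty\varphi(u)\,du
\ge\zeta G-\ln G-1-\frac1{2G}.
\]
For \(G\ge1/2\), this and~\eqref{eq:euler} give \(\zeta G\le\ln\Gamma+2\). For
smaller \(G\) that bound is immediate. For large \(d\), the prime number
theorem with its classical error term supplies a prime \(q\le d-1\) with
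\(d-q=O(d/\ln d)\). Therefore
\[
\rho(d,1)\le\frac{\ln d+2}{\zeta q}=\frac{\ln d+O(1)}{\zeta d}.\qedhere
\]
\end{proof}

\section{Bundle size against storage capacity}
\label{sec:capacity}

With \(C\) slots, selling each item at a fraction \(\theta\) of its offer rate
should make it empty with probability about \(\theta^C\). An average rate does
not ensure this, because sales may cluster during the short periods when
bundles are complete. We use Lemma~\ref{lem:independence} to control the sale
rate at low inventory levels as well.

\begin{theorem}[All capacities]
\label{thm:capacity}
For all \(d\ge2\) and \(C\ge1\),
\[
\Bigl(\frac{\ln d}{28\,C^2d}\Bigr)^{1/C}\le\rho(d,C)
\le\Bigl(\frac{60\,C^3\ln d}{d}\Bigr)^{1/C}.
\]
\end{theorem}

\begin{proof}[Proof of the guarantee]
Use the offers and request rates \(y^*\) in~\eqref{eq:flow}, so \(D_j=s_j\).
Define \(\theta\in(0,1)\) by \(\theta^C=\ln d/(14C^2d)\). Serve a request for
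\(S\) at time \(t\) with probability
\[
A_S(t):=\theta e^{H_S(t)}\,\one\{H_S(t)\le\ln(1/\theta)\}\,
\one\{S\text{ is in stock at }t^-\}.
\]
This is at most one. The rule is local, because \(H_S(t)\) is determined by
\(t\), the earlier requests, the levels they found, and the decisions on them.
Lemma~\ref{lem:independence} gives
\begin{equation}
\E A_S(t)=\theta\Pr[H_S(t)\le\ln(1/\theta)].
\label{eq:service}
\end{equation}
For \(j\in S\) and \(1\le\ell\le C\), the same lemma gives
\begin{align}
\E\bigl[A_S(t)\one\{N_j(t^-)\le\ell\}\mid\F_t\bigr]
&\le\theta\Pr[N_j(t^-)\le\ell\mid N_j(t^-)\ge1,\ \F_t]\notag\\
&\le\theta\Pr[N_j(t^-)\le\ell\mid\F_t].
\label{eq:levels}
\end{align}
The first step uses conditional independence to drop the conditioning on the
other items of \(S\).

Fix \(j\), and let \(\sigma_\ell=\int_0^T\Pr[N_j(t)\le\ell]\,dt\). The
expected number of purchases made from levels at most \(\ell-1\) is
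\(s_j\sigma_{\ell-1}\). By~\eqref{eq:levels}, the expected number of sales
made from levels at most \(\ell\) is at most \(\theta s_j\sigma_\ell\). On
every path, the first count minus the second is \(\min\{N_j(T),\ell\}\). Thus
\(\sigma_{\ell-1}\le\theta\sigma_\ell+C/s_j\). Since \(\sigma_C=T\), we get
\(\sigma_0\le\theta^CT+O(1)\). Lemma~\ref{lem:exponent} now gives
\[
\int_0^T\E H_S(t)\,dt\le2\zeta d\,\theta^CT+O(1)
\qquad(|S|\le d).
\]
Apply Markov's inequality in~\eqref{eq:service}, and sum over classes
using~\eqref{eq:gain} and~\eqref{eq:flow}. This yields
\[
G\ge\theta\Bigl(1-\frac{2\zeta d\,\theta^C}{\ln(1/\theta)}\Bigr)\LP.
\]
Because \(d/\ln d\ge\sqrt d\), we have \(\ln(1/\theta)\ge\ln d/(2C)\). The
subtracted fraction is therefore at most \(4\zeta/(14C)\le1/(2C)\). The
guarantee follows from \((1-1/(2C))^C\ge1/2\).
\end{proof}

\begin{proof}[Proof of the upper bound]
Put \(\varepsilon=1/(2C)\), and define \(\omega>0\) by
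\(\omega^C=d/(8C^2\ln(Cd))\). We prove
\begin{equation}
\rho(d,C)\le\frac{1+2/C}{\omega}.
\label{eq:omega}
\end{equation}
This suffices, since \(8(1+2/C)^C\le8e^2<60\) and \(\ln(Cd)\le C\ln d\). As
\(\rho\le1\), we may assume \(\omega>1\).

Take \(m\) items, each with free sellers of rate one. Buyers arrive at total
rate \(m/d\). Each is single-minded, with value one for a uniformly random set
of \(d\) items. Then \(\LP=m/d\). We let \(m\to\infty\) with \(d\) and \(C\)
fixed.

Fix an online policy, and call an allocation a sale if it contains the buyer's
set. Maintain counters \(\delta_j\), initially zero. A sale adds one to each
counter in the buyer's set. A seller arrival for \(j\) subtracts one from
\(\delta_j\) if it is positive. Induction gives \(N_j\le C-\delta_j\), so
\(0\le\delta_j\le C\). Hence
\[
\Psi:=\sum_j\omega^{\delta_j}\in[m,m\omega^C],
\]
and each arrival changes \(\Psi\) by a relative amount \(O(1/m)\).

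Call an arriving buyer \emph{light} if her set \(S\) satisfies
\(\sum_{j\in S}\omega^{\delta_j}<(1-\varepsilon)d\Psi/m\). A sum of samples
without replacement from numbers in \([0,1]\), with mean \(\nu\), is below
\((1-\varepsilon)\nu\) with probability at most
\(e^{-\varepsilon^2\nu/2}\)~\cite[Theorems~1 and~4]{Hoeffding63}. After
division by \(\omega^C\), our sum has mean at least \(d/\omega^C\). In every
state, a buyer is thus light with probability at most
\[
\exp\Bigl(-\frac{\varepsilon^2d}{2\omega^C}\Bigr)=\frac1{Cd}.
\]

Every sale increases \(\ln\Psi\). A sale to a buyer who is not light increases
it by at least \((1-O(1/m))(\omega-1)(1-\varepsilon)d/m\). A seller of \(j\)
decreases \(\ln\Psi\) by at most
\((1+O(1/m))(1-1/\omega)\omega^{\delta_j}/\Psi\). All sellers together
therefore decrease it at expected rate at most \((1+O(1/m))(1-1/\omega)\).
Since \(\ln\Psi\) is bounded, these estimates give
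\[
\frac G{\LP}\le\frac{1+O(1/m)}{\omega(1-\varepsilon)}+\frac1{Cd},
\]
uniformly over policies. Let \(m\to\infty\), and use
\(1/(1-\varepsilon)\le1+1/C\) and \(\omega\le d\), to
obtain~\eqref{eq:omega}.
\end{proof}

\section{Complements and storage: comparison and open directions}
\label{sec:discussion}

For XOS buyers, direct allocation secures \(C/(C+1)\) regardless of bundle
size~\cite{Cohen26}. With complements, the storage needed for a fixed fraction
must grow, but only logarithmically. By Theorem~\ref{thm:capacity}, the least
capacity that guarantees a fixed fraction \(\alpha\in(0,1)\) is
\[
(1+o(1))\frac{\ln d}{\ln(1/\alpha)}\qquad(d\to\infty).
\]
At unit capacity, Theorems~\ref{thm:prices} and~\ref{thm:plane} show that, for
single-minded buyers, static common prices have the same worst-case ratio as
unrestricted online policies, up to a factor \(1+o(1)\). They also show that
\(\pi^2/6\) cannot be reduced in Corollary~\ref{cor:availability}. A smaller
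constant there would give a guarantee exceeding the projective-plane bound.

\paragraph*{Open directions.}
First, our pricing theorem needs single-minded buyers and prescribed
tie-breaking, and it does not compute the prices efficiently. A buyer with
several acceptable bundles may substitute when an item is missing. Her choice
then depends on inventories outside one fixed bundle, and the rate condition
no longer controls how often an item influences a decision.

Second, for fixed \(C\ge2\) we determine the order of \(\rho(d,C)\) but not
its leading constant. We also do not know whether static common prices attain
this order.

\appendix

\section{Proof of price existence}
\label{app:prices}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
We construct prices and tie probabilities satisfying
Lemma~\ref{lem:certificate}, with one request class for each buyer type.

\paragraph*{A continuous supply curve.}
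At price \(p_j\ge0\), seller tie-breaking can produce any offer rate \(s_j\)
with
\[
\sum_{r:a_{jr}<p_j}\lambda_{jr}\le s_j\le\sum_{r:a_{jr}\le p_j}\lambda_{jr}.
\]
These pairs \((p_j,s_j)\) form an unbounded monotone staircase starting at
\((0,0)\). For each \(\xi_j\ge0\), it has exactly one point with
\(p_j+s_j=\xi_j\), and this point is continuous in \(\xi_j\). Define
\[
L_j:=\sum_r\lambda_{jr}(p_j-a_{jr})^+,
\qquad
\mu_j:=\begin{cases}L_j/s_j&s_j>0,\\0&s_j=0.\end{cases}
\]
If \(s_j>0\), then \(\mu_j=p_j-c_j\). If \(s_j=0\), then
\(p_j\le\min_ra_{jr}\) and \(L_j=0\). In both cases \(L_j=s_j\mu_j\). The
bound \(0\le\mu_j\le(p_j-\min_ra_{jr})^+\) shows that \(\mu_j\) is continuous
in \(\xi_j\), including at points where \(s_j=0\).

\paragraph*{The fixed point.}
Let \(u_k=(b_k-p(S_k))^+\). For request rates \(y_k\in[0,\gamma_k]\), put
\[
\widehat W_j:=\sum_{k:j\in S_k}y_k\bigl(u_k+\mu(S_k)\bigr),
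\qquad
\Delta_j:=\min\{s_j/h-D_j,\ L_j-\beta\widehat W_j\}.
\]
Let \(R=1+\max_kb_k+\max_j\sum_r\lambda_{jr}\), and write \([x]_0^b\) for the
projection of \(x\) onto \([0,b]\). The map
\[
\xi_j\mapsto[\xi_j-\Delta_j]_0^R,
\qquad
y_k\mapsto[y_k+b_k-p(S_k)]_0^{\gamma_k}
\]
is a continuous self-map of \([0,R]^M\times\prod_k[0,\gamma_k]\). By Brouwer's
theorem, it has a fixed point. There, \(y_k=\gamma_k\) if \(b_k>p(S_k)\), and
\(y_k=0\) if \(b_k<p(S_k)\).

We claim that \(\Delta_j=0\) for every item. This is clear if
\(0<\xi_j<R\). If \(\xi_j=0\), the fixed-point equation gives
\(\Delta_j\ge0\), while \(s_j=L_j=0\) gives \(\Delta_j\le0\). If \(\xi_j=R\),
the equation gives \(\Delta_j\le0\). In that case \(p_j>\max_kb_k\), so
\(D_j=\widehat W_j=0\) and \(\Delta_j\ge0\).

\paragraph*{The induced policy.}
Post \(p\), and resolve seller ties so that the offer rates are \(s_j\). A
type-\(k\) buyer takes \(S_k\) with probability \(y_k/\gamma_k\) when it is in
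stock, and otherwise takes nothing. Prices are nonnegative, and this
probability lies strictly between zero and one only if \(b_k=p(S_k)\). Every
choice thus maximizes utility. The resulting process is the greedy rule with
request rates \(y_k\).

\paragraph*{The gain guarantee.}
Condition (a) follows from \(\Delta_j=0\). If \(y_k>0\), then
\(b_k\ge p(S_k)\), and \(s_j>0\) for every \(j\in S_k\). Therefore
\[
u_k+\mu(S_k)=b_k-c(S_k)=w_k.
\]
This proves (c) and shows that \(\widehat W_j=W_j\), so (b) also follows from
\(\Delta_j=0\). It further gives \(V=\sum_ky_ku_k+\sum_jD_j\mu_j\).

For any feasible flow \((y',z')\), flow conservation writes its objective as
\[
\sum_{k,S}y'_{kS}\bigl(v_k(S)-p(S)\bigr)+\sum_{j,r}z'_{jr}(p_j-a_{jr})
\le\sum_k\gamma_ku_k+\sum_jL_j.
\]
Here \(\gamma_ku_k=y_ku_k\). Since \(\Delta_j=0\), each item has either
\(L_j=hD_j\mu_j\) or \(L_j=\beta W_j\). Hence
\[
\LP\le\sum_ky_ku_k+h\sum_jD_j\mu_j+\beta\sum_jW_j
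\le hV+\beta dV=(h+h^2)V.
\]
This is (d), and Lemma~\ref{lem:certificate} gives \(G\ge\alpha_d\LP\).
\end{proof}

\end{document}
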